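\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,times,cite}
\newcommand{\head}[1]{\par\medskip{\emph{\textbf{#1:}}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ber}{\mathbb{B}}
\newcommand{\LL}{\mathcal{L}}
\begin{document}

\title{What Remains Unexploited in Coded Caching with Zipf Requests:\\ Exact Constants and a Local Transition at Exponent Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\head{Summary} Wang, Tian and Liu \cite{wtl} tune the caching distribution of decentralized coded caching to a Zipf popularity, and study the resulting traffic up to a constant factor. This note studies the constant itself. There are $N$ contents and $K$ users with caches of size $M$, and the Zipf exponent $v>1$ is fixed. The content size tends to infinity first, and then
\begin{equation}\label{regime}
M\to\infty,\qquad K/M^{v-1}\to\infty,\qquad KM/N^{v}\to0 .
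\end{equation}
The benchmark is the threshold distribution $Q^\circ$, which divides the cache equally among the $n=\lceil (KM/\zeta(v))^{1/v}\rceil$ most popular contents. Its traffic is asymptotically $\frac{v}{v-1}\frac nM$. We prove the following in regime (\ref{regime}).
\begin{itemize}
\item With the delivery scheme $\Gamma$ of \cite{wtl}, no caching distribution has a smaller leading constant, for any $v>1$ (Theorem 1).
\item For $1<v<2$, a new delivery scheme attains a smaller constant with distributions arbitrarily close to $Q^\circ$ (Theorem 2).
\item For $v>2$, no delivery scheme does so with a distribution in a fixed neighborhood of $Q^\circ$. For all sufficiently large $v$, no delivery scheme does so with any caching distribution (Theorem 4).
\item If a content may have two segments with different caching probabilities, the constant can be lowered for every $v>1$ (Theorem 2).
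\end{itemize}
The converse for arbitrary delivery rests on a weighted extension of the acyclic index coding bound (Theorem 3).

\head{Earlier work} The random placement and the scheme $\Gamma$ come from \cite{mn}, and \cite{nm} applies them to groups of similar popularity. Threshold placement is due to Ji et al.\ \cite{ji}, who prove it order-optimal for Zipf requests. Zhang et al.\ \cite{zlw} use the cutoff adopted here and prove a constant gap for every popularity. Those converses also cover coded placement, but they do not give the leading constant. Exact rates under uncoded placement are known for uniform popularity \cite{yma} and for two contents \cite{sqg}. The closest work is by Deng and Dong \cite{dd}. They optimize the caching distribution numerically and find two-group solutions to be nearly optimal. Their converse is shown to be tight for at most two active users, or when the optimal placement is symmetric. The usual converse for uncoded placement is the acyclic bound \cite{bbjk,wtp}, and Remark 1 shows that it cannot give Theorem 4.

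\head{Model} Each content has $F$ independent uniform bits. A caching distribution $Q=(q_i)$ satisfies $0\le q_iM\le1$ and $\sum_iq_i\le1$. Each user stores each bit of content $i$ independently with probability $q_iM$. Storing a random set of $q_iMF$ bits, as in \cite{wtl}, gives the same subfile sizes up to $o(F)$. We normalize sizes by $F$ and drop such terms. The requests $d_1,\dots,d_K$ are independent with law $p_i\propto i^{-v}$. The requests and the indices of the cached bits are known to everyone. By \cite[Lemma 1]{wtl}, the expected traffic of $\Gamma$ is
\begin{equation}\label{gamma}
R_\Gamma(Q)=\E\sum_{\emptyset\ne S\subseteq[K]}\max_{k\in S}f_k(S),\qquad
f_k(S)=(q_{d_k}M)^{|S|-1}(1-q_{d_k}M)^{K-|S|+1}.
\end{equation}
If all requested contents are cached with the same probability $\alpha$, the sum is at most $1/\alpha$. For each request vector, take the infimum of the broadcast rates of all codes, linear or not, whose error probability vanishes as $F\to\infty$. Let $R^*(Q)$ be its expectation.

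Put $s=n/M$. Under (\ref{regime}), each of $s$, $N/n$ and $K/s$ tends to infinity, and $Kp_i=(1+o(1))(n/i)^v/M$ uniformly in $i$. We call $nq_i$ the \emph{level} of content $i$, so level $x$ means caching probability $x/s$. Thus $Q^\circ$ gives level $1$ to the first $n$ contents and level $0$ to the rest. Define
\[
\mu=\frac1{v-1},\qquad Z(t)=(1+t/\mu)^{-\mu},\qquad c(t)=-Z'(t)=Z(t)^v\qquad(t>-\mu).
\]
Then $1+\mu=v/(v-1)$, and $Z(t)>e^{-t}$ for $t\ne0$. The function $c$ is convex, with $c(0)=1$ and $c'(0)=-v$. Give content $i$ the \emph{coordinate} $Z^{-1}(i/n)$. The number of users whose request has its coordinate in a bounded interval $I\subset(-\mu,\infty)$ is binomial with mean $(|I|+o(1))s$.

We write $\Ber_\alpha$ for the law of a random subset that contains each element of a given set independently with probability $\alpha$.

\medskip
The first lemma shows that a public message can raise the caching probability of what remains of a content. Re-encoding each content before combining contents is also the starting point of \cite{sqg}. The choice of coefficients is standard in network coding \cite{km}.

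\head{Lemma 1} Let a content $W$ be cached with probability $\alpha$ by the users of a set $G$. Let $0<\alpha\le\alpha'\le1$ and $r=\alpha/\alpha'$. There is an invertible linear map from $W$ to a part $W'$ of size $1-r$ and parts $V_U$, $U\subseteq G$, of sizes $r\Ber_{\alpha'}(U)$, such that each user in $U$ can compute $V_U$ from $W'$ and its cache.

\head{Proof} Let $W_T$ be the part of $W$ cached by exactly $T\subseteq G$. It has size $\Ber_\alpha(T)$. Group the bits into symbols of a field of characteristic two with more than $|G|+1$ elements. Form a matrix $H$ with row blocks indexed by the $W_T$ and column blocks indexed by the $V_U$. Block $(T,U)$ holds distinct indeterminates if $T\subseteq U$, and zeros otherwise.

Draw $U$ from $\Ber_{\alpha'}$ and obtain $T$ by keeping each element independently with probability $r$. Then $T$ has law $\Ber_\alpha$. Let $\pi(T,U)$ be the joint law. The flow $r\pi$ is a fractional matching that saturates all columns of $H$. For a user $j$ and sets $U_0,T_0$ containing $j$,
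\[
\sum_{T\ni j}\pi(T,U_0)=r\Ber_{\alpha'}(U_0),\qquad \sum_{U\ni j}\pi(T_0,U)=\Ber_\alpha(T_0).
\]
Hence the submatrix $H_j$ with rows $T\ni j$ and columns $U\ni j$ also has a fractional matching that saturates its columns. At finite $F$, shrinking the $V_U$ by a factor $1-o(1)$ preserves these properties.

By Hall's theorem, each of these $|G|+1$ matrices has a nonzero minor that uses all its columns. The product of the minors has degree at most $|G|+1$ in each variable, so some assignment of field elements makes it nonzero. Complete $H$ to an invertible matrix $[H\;H']$, and define $V$ and $W'$ by $W=HV+H'W'$. Given $W'$, user $j$ knows the rows $T\ni j$ of $HV$. These involve only the $V_U$ with $U\ni j$, and they determine them because $H_j$ has full column rank. $\blacksquare$

\medskip
A \emph{profile} is a nondecreasing function $x:(-\mu,\infty)\to[0,\infty)$ with $\int xc\,dt\le1$. It satisfies $x(t)\le1/Z(t)$. It is, almost everywhere, a nonnegative mixture of steps $\mathbf 1_{t>\tau}$, and such a step contributes $Z(\tau)$ to $\int xc\,dt$.

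For each requested content, choose one of its requesters as its \emph{leader}. Number the leaders by nondecreasing level of their requests, and give leader $j$ the \emph{position} $j/s-\mu$.

\head{Lemma 2} Consider any sequence of caching distributions in regime (\ref{regime}), with sorted levels $\ell_1\ge\ell_2\ge\cdots$. There are a subsequence and a profile $x$ with the following properties.
\begin{itemize}
\item[(a)] $\ell_{\lceil nZ(t)\rceil}\to x(t)$ at every continuity point of $x$.
\item[(b)] Fix $\epsilon>0$ and $t_1>0$. With probability tending to one, there are at least $(t_1+\mu)s$ leaders, and each leader at a position $t\le t_1$ has level at most $x(t+\epsilon)+\epsilon$.
\end{itemize}

\head{Proof} Since $\sum_i\ell_i\le n$, we have $\ell_{\lceil nz\rceil}\le1/z$. Helly's selection theorem gives (a), and Fatou's lemma gives $\int xc\,dt\le1$.

Fix $t'$, and count the requested contents whose rank in the sorted list is at least $nZ(t')$. The mean is smallest when these ranks belong to the least popular contents. It is therefore at least
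\[
\sum_{i\ge nZ(t')}\bigl(1-(1-p_i)^K\bigr)=(t'+\mu+o(1))s,
\]
because $Kp_i=O(1/M)$ in this range. The indicators being counted are negatively correlated, so the variance is at most the mean. By Chebyshev's inequality, the count exceeds $(t'+\mu-\epsilon/2)s$ with probability tending to one. If $t'$ is a continuity point, the counted contents eventually have level at most $x(t')+\epsilon$. To obtain (b), apply this to a finite set of continuity points that meets every interval $[t+\epsilon/2,t+\epsilon]$ with $-\mu<t\le t_1$. $\blacksquare$

\head{Theorem 1} For every $v>1$, in regime (\ref{regime}),
\[
\lim\frac{\inf_QR_\Gamma(Q)}{s}=\lim\frac{R_\Gamma(Q^\circ)}{s}=\frac{v}{v-1}.
\]
The same holds if the messages for sets without a leader are omitted, as in \cite{yma,dd}.

\head{Proof} 1) Under $Q^\circ$, the requests of level $1$ contribute at most $s$ to (\ref{gamma}). Each other request contributes $1$. Hence $R_\Gamma(Q^\circ)\le(1+\mu+o(1))s$.

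2) Take any sequence of distributions and pass to a subsequence as in Lemma 2. Fix $\epsilon\in(0,1)$ and $t_1$, and assume the event in (b). Consider only the leaders at positions up to $t_1$, and let $x_j$ be their levels.

For a set $S$, put $\hat x=s|S|/K$. Take independent uniform variables $U_j$ on $[0,1]$, and mark a leader $j\in S$ if $U_j\le(x_j+\epsilon)/(\hat x+\epsilon)$. Bound the maximum in (\ref{gamma}) from below by the term of the first marked leader, or by zero if there is none. On average, leader $k$ then receives $1-x_k/s$ times the probability that it is the first marked leader. In this probability, $S$ contains $k$ and contains each other user independently with probability $x_k/s$.

Since $K/s\to\infty$, we have $|\hat x-x_k|\le\epsilon^2$ with probability $1-o(1)$, uniformly in $k$. In that case $k$ is the first marked leader whenever $U_k\le1/(1+\epsilon)$ and no $j<k$ satisfies
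\[
j\in S\quad\text{and}\quad U_j\le\frac{x_j+\epsilon}{x_k+\epsilon-\epsilon^2}.
\]
The displayed events are independent and have probabilities at most $(x_j+\epsilon)/s$. So leader $k$ receives at least
\[
\frac1{1+\epsilon}\prod_{j<k}\Bigl(1-\frac{x_j+\epsilon}{s}\Bigr)-o(1).
\]
Sum over $k$, use Lemma 2(b), and let $\epsilon\to0$ and $t_1\to\infty$. This gives
\[
\liminf \frac{R_\Gamma(Q)}s\ge\int_{-\mu}^\infty e^{-\Lambda(t)}dt,\qquad \Lambda(t)=\int_{-\mu}^tx(u)\,du .
\]
Only sets containing a leader were used.

3) Let $t^+=\max(t,0)$. Convexity gives $e^{-\Lambda}\ge e^{-t^+}(1+t^+-\Lambda)$, so the last integral is at least $\mu+2-\int e^{-t^+}\Lambda\,dt$. For the step $\mathbf 1_{t>\tau}$, the subtracted term is $e^{-\tau}$ if $\tau\ge0$, and $1-\tau+\tau^2/2$ if $\tau<0$. Both are at most $e^{-\tau}\le Z(\tau)$. By linearity, the subtracted term is at most $\int xc\,dt\le1$ for every profile. $\blacksquare$

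\head{Theorem 2} Consider regime (\ref{regime}).
\begin{itemize}
\item[(a)] If $1<v<2$, then for every $\delta>0$ there are caching distributions with $\|Q-Q^\circ\|_1\le\delta$ and $\limsup R^*(Q)/s<v/(v-1)$.
\item[(b)] Suppose each content may be cut into two segments, each with its own caching probability. Then for every $v>1$ there is a scheme with cache size $M$ whose expected traffic $R$ satisfies $\limsup R/s<v/(v-1)$.
\end{itemize}

\head{Proof} The construction uses a large constant $m$, fixed before the limit (\ref{regime}) is taken. Let $\lambda>1/2$ and put
\[
\eta=m^{-\lambda},\qquad w=\frac{\eta}{10v},\qquad \tau=2\Delta+vw^2,
\]
where $\Delta=3Z(m)$ in case (a) and $\Delta=3\eta wZ(m)$ in case (b). All four quantities tend to zero as $m$ grows.

1) \emph{Placement.} Contents with coordinate below $\tau-w/2$ get level $0$ and are sent uncoded when requested. Those in the next interval, of length $w$, get level $1/2$. Call their requesters $C$. Those in the next interval, of length $m$, get level $1$. Call their requesters $B$.

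The remaining contents are the most popular ones, and there are at most $nZ(m)$ of them. Call their requesters $A$. Cut each of these contents into a first segment of size $1-\eta w$ and a second of size $\eta w$. The second gets level $4$. The first gets level $4$ in case (a) and level $1$ in case (b).

Near zero, $Z(t)\le1-t+vt^2$. For large $m$, the limiting fraction of the cache in use is thus at most
\[
\tfrac12Z(\tau-w/2)+\tfrac12Z(\tau+w/2)+\Delta\le1-\tau+v\tau^2+vw^2/4+\Delta<1 .
\]
In case (a), $\limsup\|Q-Q^\circ\|_1=O(\Delta+w)$, which is below $\delta$ for large $m$.

With probability $1-o(1)$ we have $|B|=(m+o(1))s$ and $|C|=(w+o(1))s$. Otherwise, serve $A\cup B$ by $\Gamma$ at level $1$, ignoring surplus cached copies, and serve all other users uncoded. That rate has second moment $O(s^2)$, so the exceptional event contributes $o(s)$. Below, repeated requests are treated as requests for separate copies of a content.

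2) \emph{Slots.} Draw a subset of $A\cup B\cup C$ from $\Ber_{1/s}$. If it meets $C$, delete each of its members in $A$ independently with probability $\eta$. Let $\pi$ be the law of the resulting set $S$. For each $S$, the server sends a slot of length $s\pi(S)$. The slot is the XOR of one zero-padded piece for each $k\in S$, and the piece for $k$ must be known to all of $S\setminus\{k\}$. The slots have total length $s$.

To fill slots we may ignore some holders of a bit, as in \cite{rwm}. Suppose a law on sets of users is stochastically dominated by the law of the set of holders. A monotone coupling then splits the content into parts with sizes proportional to the first law, each part being cached by all users in its set.

3) \emph{Users in $B$.} The slots containing $k\in B$ have total length $1$. Given $k\in S$, the law of $S\setminus\{k\}$ is dominated by $\Ber_{1/s}$. So these slots carry the whole content of $k$.

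4) \emph{Users in $A$.} The slots containing $k\in A$ have total length $1-\eta\chi$, where $\chi=1-(1-1/s)^{|C|}\to1-e^{-w}<w$. Conditioning on $k\in S$ changes the law of $S\cap C$ to a mixture of $\Ber_{1/s}$ and the empty set. It does not change the initial draw on $(A\cup B)\setminus\{k\}$. Hence $S\setminus\{k\}$ is again dominated by $\Ber_{1/s}$, and the slots carry the first segment. All second segments are delivered by $\Gamma$ among $A$ at level $4$, at a cost of at most $\eta ws/4$.

5) \emph{Users in $C$.} For $k\in C$, apply Lemma 1 with $G=A\cup B$ to raise the level from $1/2$ to $1-\eta$. Here $r=1/(2-2\eta)$, and broadcasting $W'$ costs $1-r\le(1-\eta)/2$. Put $V_U$ in the slot $U\cup\{k\}$ if it fits, and send it uncoded otherwise. With $J=|U\cap B|$, the size of $V_U$ divided by the length of this slot is
\[
\frac{r\,(1-\eta)^{J}\bigl(1+\frac{\eta}{s-1}\bigr)^{|B|-J}}{(1-1/s)^{|C|-1}}\le r\,e^{w+\eta(m-J)+o(1)} .
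\]
The factors belonging to $A$ have cancelled because of the deletion in step 2. Since $e^{1/3}<2$, for large $m$ the piece fits whenever $J\ge m-1/(3\eta)$.

Under $\Ber_{(1-\eta)/s}$, the count $J$ converges to a Poisson variable with mean $(1-\eta)m$. Since $\lambda>1/2$, we have $1/(3\eta)-\eta m\ge1/(4\eta)$ for large $m$. By the Poisson lower tail bound, the pieces that do not fit have limiting total size at most
\[
\exp\Bigl(-\frac1{32\eta^2m}\Bigr)\le\frac\eta{20}.
\]

6) \emph{Total.} Adding the slots, the uncached requests and the costs in steps 4 and 5 gives
\[
\limsup\frac Rs\le1+\Bigl(\mu+\tau-\frac w2\Bigr)+\frac{\eta w}4+w\Bigl(\frac{1-\eta}2+\frac\eta{20}\Bigr)=1+\mu+2\Delta-\frac{\eta w}{10}.
\]
It remains to make $\Delta=o(\eta w)$ as $m\to\infty$. In case (b) this holds for every $v>1$. In case (a), $\Delta=O(m^{-\mu})$ and $\eta w=m^{-2\lambda}/(10v)$. Since $v<2$ means $\mu>1$, we can choose $1<2\lambda<\mu$. $\blacksquare$

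\medskip
We turn to lower bounds for arbitrary delivery. When every $\beta_k$ equals $1$, the next bound is the acyclic bound $\sum_k(1-\alpha_k)^k$. Its proof uses the chain-rule comparison familiar from Shearer-type inequalities \cite{mt}, with an order of the bits that depends on the weights.

\head{Theorem 3} Suppose users $1,\dots,J$ request distinct contents, cached with probabilities $\alpha_1,\dots,\alpha_J$. For any weights $\beta_1,\dots,\beta_J\ge0$, every delivery scheme has rate at least
\begin{equation}\label{weighted}
\sum_{k=1}^J(1-\alpha_k)\,\E\min\Bigl\{\beta_k,\Bigl(1-\sum_{j<k}\beta_jI_{kj}\Bigr)^+\Bigr\},
\end{equation}
where the $I_{kj}$ are independent Bernoulli variables with mean $\alpha_k$.

\head{Proof} Fix the placement. Consider the bits that one of these users requests and does not hold, and condition throughout on all other bits. For such a bit $b$, let $k(b)$ be its requester. Let $S_b\subseteq[J]$ consist of $k(b)$ and the holders of $b$.

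Let the users be active one after another, user $k$ for a time $\beta_k$. Let $\tau_b$ be the first moment at which the members of $S_b$ have been active for a total time $1$, with $\tau_b=\infty$ if this never happens. List the bits by nondecreasing $\tau_b$. For the broadcast message $X$, put
\[
h_b=I(X;b\mid\text{bits listed before }b),\qquad\text{so that}\qquad\sum_bh_b\le H(X).
\]

Fix a moment $\tau$, and let $k$ be the active user. The set $D=\{b:\tau_b>\tau\}$ is a final segment of the list. Let $D_k=\{b\in D:k\in S_b\}$. The bits are independent, so $I(X;b\mid E)=I(X,E;b)$ is nondecreasing in the set $E$ of other bits. The chain rule therefore gives the first inequality in
\[
\sum_{b\in D_k}h_b\ge I(X;D_k\mid D^c)\ge|\{b\in D:k(b)=k\}|-o(F).
\]
The second is Fano's inequality: user $k$ decodes its bits in $D$ from $X$, $D^c$ and the other bits of $D_k$.

Integrate over $0\le\tau<\sum_k\beta_k$. On the left, each $h_b$ is counted for a time at most $1$. On the right, $b$ is counted for the time during which $k(b)$ is active before $\tau_b$. Hence
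\[
H(X)\ge\sum_b\min\Bigl\{\beta_{k(b)},\Bigl(1-\sum_{j\in S_b,\;j<k(b)}\beta_j\Bigr)^+\Bigr\}-o(F).
\]
Averaging over the placement and dividing by $F$ gives (\ref{weighted}). $\blacksquare$

\medskip
A \emph{schedule} is a finite list of disjoint intervals in $(-\mu,\infty)$. Each interval is traversed upward or downward and carries a bounded monotone weight $\beta\ge0$. Given a profile $x$, take a Poisson process of constant intensity $x(t)$ on the points traversed before $t$. Let the \emph{load} $Y_t$ be the sum of $\beta$ over this process. Define
\[
\LL(x)=\sup_{\text{schedules}}\int\E\min\{\beta(t),(1-Y_t)^+\}\,dt ,
\]
where the integral runs over the scheduled intervals.

\head{Lemma 3} Along the subsequence of Lemma 2, $\liminf R^*(Q)/s\ge\LL(x)$.

\head{Proof} Restricting a schedule to $t\le t_1$ can only reduce the remaining loads. Letting $t_1\to\infty$, it suffices to treat bounded schedules. Apply Theorem 3 to the leaders with positions in the schedule, in its order and with its weights. Term $k$ of (\ref{weighted}) is nonincreasing in $\alpha_k$. On the event of Lemma 2(b), we may therefore use the probability $(x(t+\epsilon)+\epsilon)/s$ at position $t$.

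For almost every $t$, the weighted Bernoulli sum of the leader nearest to $t$ converges in law to the load with intensity $x(t+\epsilon)+\epsilon$. Indeed, the logarithm of its Laplace transform is a Riemann sum, up to $o(1)$. Apply Fatou's lemma as $s\to\infty$, and again as $\epsilon\to0$. $\blacksquare$

\head{Lemma 4} For each $v>2$ there is $\epsilon\in(0,1)$ such that every profile with $x(\epsilon)\ge1-\epsilon$ has $\LL(x)\ge1+\mu$.

\head{Proof} Put $\kappa=(v-2)/2$, and fix $a\in(0,1)$ such that $c(t)\le1-(2+\kappa)t$ on $[0,a]$. Since $\mu<1$, we can also fix $\theta$ and $\gamma$ with
\[
\max(\mu,1/2)<\theta<1,\qquad 1/2<\gamma<1/(2\theta).
\]
Take $\epsilon<a$ small, and define
\[
y=x(a),\qquad \xi=\int_a^\infty(x-y)c\,dt,\qquad A_+=\int_0^a(y-x)\,dt,\qquad A_-=\int_{-\mu}^0x\,dt .
\]
We have $y\ge1-\epsilon$, and the constraint $\int xc\,dt\le1$ gives
\[
(y-1+\epsilon)Z(a)+\xi\le1-(1-\epsilon)Z(\epsilon)\le2\epsilon .
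\]
So $y=1+O(\epsilon)$ and $\xi\le2\epsilon$. Let $\sigma>0$ satisfy $\xi\le\sigma\le2\epsilon$. The $O$ and $o$ terms below refer to $\sigma\to0$ and are uniform over the profiles considered.

For $t\ge1$, monotonicity gives $(x(t)-y)Z(t)\le\sigma$, and $1/Z(t)\le(1+1/\mu)^\mu t^\mu\le2t^\theta$. Hence
\[
x(t)\le y+g(t),\qquad g(t)=2\sigma t^\theta .
\]
Put $\omega=\sigma^\gamma$ and $T=\ln(1/\sigma)$, and define $b$ by $g(b)=\omega$. Then $b$ grows as a negative power of $\sigma$, so $1<T<b$ for small $\epsilon$. Also put
\[
\phi(t)=\frac1{y+2g(t)},\qquad \Phi=\phi(b)=\frac1{y+2\omega},\qquad \nu=1-y\Phi=2\omega\Phi .
\]
We use the following schedule:
\[
\begin{array}{lll}
\text{first }[b,\infty), &\text{downward}, &\beta(t)=-\phi'(t);\\
\text{then }[0,T], &\text{upward}, &\beta(t)=1-x(t)\Phi+\omega;\\
\text{then }(-\mu,0), &\text{downward}, &\beta(t)=1.
\end{array}
\]
On $[0,T]$ we have $x\le y+\omega<1/\Phi$, so the weights are positive.

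1) \emph{Concentration.} On the first interval, $\beta=2g'\phi^2$ is decreasing and is $O(\omega/b)$. The substitution $t=\sigma^{-1/\theta}u$ gives
\[
\int_b^\infty(y+g)\beta^2dt\le16\,\sigma^{1/\theta}\int_0^\infty\frac{u^{2\theta-2}\,du}{(y+4u^\theta)^3}=O(\sigma^{1/\theta}).
\]
For every scheduled point, this bounds the variance of the part $Y$ of its load that comes from the first interval. Bernstein's inequality yields
\begin{equation}\label{bern}
\mathbb P\bigl(|Y-\E Y|\ge\omega/2\bigr)\le2\exp\Bigl(-\frac{\omega^2}{O(\sigma^{1/\theta})+O(\omega^2/b)}\Bigr)=o(\sigma^2),
\end{equation}
because $2\gamma<1/\theta$.

2) \emph{The first interval.} For $t\ge b$, we have $\E Y_t=x(t)\phi(t)\le1-g(t)\phi(t)\le1-\omega\Phi$. For small $\epsilon$, also $\Phi\ge3/4$ and $\beta(t)\le\omega/4$. By (\ref{bern}), $1-Y_t\ge\beta(t)$ except with probability $o(\sigma^2)$. This interval contributes at least $\Phi-o(\sigma)$.

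3) \emph{The second interval.} With probability $e^{-x(t)t}$, the Poisson process has no point in $[0,t)$. This event is independent of $Y$, which has mean $x(t)\Phi$. Moreover,
\[
\E\min\{\beta(t),(1-Y)^+\}\ge\E(1-Y)-\mathbb P\bigl(Y<x(t)\Phi-\omega\bigr).
\]
By (\ref{bern}), the interval contributes at least $\int_0^Te^{-xt}(1-x\Phi)\,dt-o(\sigma)$. The integrand is convex in $x\in[0,1/\Phi]$. Its tangent at $y$ gives
\[
e^{-xt}(1-x\Phi)\ge e^{-yt}\bigl[\nu+(y-x)(\Phi+\nu t)\bigr].
\]
The term $\nu e^{-yt}$ integrates to $\nu/y-O(\sigma^{\gamma+y})=\nu/y-o(\sigma)$.

Next, $\sup_{\tau\ge a}e^{-\tau}/Z(\tau)<1$, and $Z$ decays only polynomially. As $\epsilon\to0$, we have $y,\Phi\to1$ and $\nu\to0$. So there is $\kappa'>0$, depending only on $v$, such that for small $\epsilon$
\[
\int_\tau^\infty e^{-yt}(\Phi+\nu t)\,dt\le(1-\kappa')Z(\tau)\qquad\text{for all }\tau\ge a .
\]
Writing $x-y$ on $[a,\infty)$ as a mixture of steps gives $\int_a^T(x-y)e^{-yt}(\Phi+\nu t)\,dt\le(1-\kappa')\xi$. On $[0,a]$ we have $y-x\ge0$ and $\Phi e^{-yt}\ge\Phi-t$. Since $\Phi+\nu/y=1/y$, the first two intervals together contribute at least
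\begin{equation}\label{two}
\frac1y+\int_0^a(y-x)(\Phi-t)\,dt-(1-\kappa')\xi-o(\sigma).
\end{equation}

4) \emph{The third interval.} The total weight of the second interval is
\[
B=\int_0^T\bigl(\nu+\omega+\Phi(y-x)\bigr)dt\le A_+/y+O(\omega T).
\]
Since $\E(1-Y_t)^+\ge1-\E Y_t$, the third interval contributes at least
\begin{equation}\label{three}
\mu-\int_{-\mu}^0x(t)\,(\Phi+B+|t|)\,dt .
\end{equation}

5) \emph{The cache constraint.} Add (\ref{two}), (\ref{three}) and the nonpositive quantity
\[
\int xc\,dt-1=y-1+\xi-\int_0^a(y-x)c\,dt+\int_{-\mu}^0xc\,dt .
\]
Use $c(t)\le1-(2+\kappa)t$ on $[0,a]$, and $c(t)\ge1+v|t|\ge1+(2+\kappa)|t|$ for $t<0$. The result is
\begin{align*}
\LL(x)-1-\mu\ge{}&\frac{(y-1)^2}{y}+\kappa'\xi+(\Phi-1)(A_+-A_-)-BA_-\\
&+(1+\kappa)\Bigl[\int_0^at(y-x)\,dt+\int_{-\mu}^0|t|\,x\,dt\Bigr]-o(\sigma).
\end{align*}
The functions $y-x$ on $[0,a]$ and $x$ on $(-\mu,0)$ take values in $[0,y]$. The bracket is therefore at least $(A_+^2+A_-^2)/(2y)$. Put $D=A_+-A_-$, and use $\Phi=1/y-O(\omega)$ and the bound on $B$. Then
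\begin{align*}
\LL(x)-1-\mu\ge{}&\frac1y\Bigl[(y-1)^2-(y-1)D+\frac{D^2}2\Bigr]+\kappa'\xi-o(\sigma)\\
&+\frac{\kappa}{2y}(A_+^2+A_-^2)-O(\omega T)(A_++A_-).
\end{align*}
The new bracket is nonnegative. The second line is at least $-O(\omega^2T^2)$, and $\omega^2T^2=o(\sigma)$ because $\gamma>1/2$. Hence
\[
\LL(x)\ge1+\mu+\kappa'\xi-o(\sigma).
\]
If $\xi>0$, take $\sigma=\xi$. The right side is then at least $1+\mu$ for small $\epsilon$. If $\xi=0$, let $\sigma\to0$. $\blacksquare$

\head{Theorem 4} Consider regime (\ref{regime}).
\begin{itemize}
\item[(a)] For every $v>2$ there is $\delta>0$, depending only on $v$, such that
\[
\lim\;\frac1s\inf_{\|Q-Q^\circ\|_1\le\delta}R^*(Q)=\frac v{v-1}.
\]
\item[(b)] There is an absolute constant $v_0$ such that, for every $v\ge v_0$,
\[
\inf_QR^*(Q)=(1+o(1))\,\frac{v}{v-1}\Bigl(\frac{K}{\zeta(v)M^{v-1}}\Bigr)^{1/v}.
\]
\end{itemize}

\head{Proof} Theorem 1 gives both upper bounds. By Lemmas 2 and 3, it suffices to show that $\LL(x)\ge1+\mu$ for every limiting profile $x$.

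For case (a), take $\epsilon$ from Lemma 4 and choose $\delta<\epsilon(1-Z(\epsilon/2))$. At most $\delta n/\epsilon$ of the first $n$ contents have level below $1-\epsilon$. Lemma 2(a) then gives $x(\epsilon)\ge1-\epsilon$, and Lemma 4 applies.

For case (b), let $\epsilon$ be the constant of Lemma 4 for exponent $3$, and let $v\ge3$. Write $Z_v$ to show the exponent. For fixed $t$, concavity makes $\ln(1+kt)/k$ nonincreasing in $k$. Hence $Z_3\le Z_v$ on $(-\mu,\infty)$.

Suppose first that $x(\epsilon)\ge1-\epsilon$. Extend $x$ by zero to $(-1/2,\infty)$. Decomposing it into steps shows that the extension is a profile for exponent $3$. By Lemma 4, its value of $\LL$ is at least $3/2$. Deleting $(-1/2,-\mu]$ from a schedule loses at most $1/2-\mu$, because the integrand is at most $1$ and the other loads do not increase. So $\LL(x)\ge1+\mu$.

Suppose instead that $x(\epsilon)<1-\epsilon$. Traverse $[0,\infty)$ upward with $\beta=1$. Since $x\le1/Z_v$,
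\[
\LL(x)\ge\int_0^\epsilon e^{-(1-\epsilon)t}dt+\int_\epsilon^\infty e^{-t/Z_v(t)}dt .
\]
The right side does not depend on $x$. As $v\to\infty$, $Z_v(t)$ increases to $1$ for each $t>0$, so the right side tends to a number greater than $1$. It therefore exceeds $1+1/(v-1)$ for all large $v$. $\blacksquare$

\head{Remark 1} Neither the cut-set bound of \cite[Theorem 4]{wtl} nor the acyclic bound gives Theorem 4. The former is at most the expected number of distinct requests divided by $4M$. This is $O(K^{1/v}/M)=o(s)$.

For the latter, fix a small $w>0$ and put $\tau=vw^2$. Use level $1/2$ on the coordinates in $[\tau-w/2,\tau+w/2)$, level $1$ above them and level $0$ below. This fits in the cache, as in step 1 of Theorem 2. Since $e^{-u/2}-e^{-u}\le1/4$, the best acyclic bound for this placement has expectation at most $(1+\mu+vw^2-w/4+o(1))s$. Its constant is thus below $v/(v-1)$ for distributions arbitrarily close to $Q^\circ$.

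\head{Remark 2} For $v\ge v_0$, Theorems 2(b) and 4(b) together show that the placement model of \cite{wtl} is itself a limitation. One caching probability per content loses a fixed fraction of the traffic against two probabilities per content, however the distribution and the delivery are chosen.

The gains proved in Theorem 2 are small and were not optimized, and $v_0$ was not computed. Local optimality at $v=2$ and global optimality for $2\le v<v_0$ remain open. The results do not cover $v\le1$, bounded $M$ or coded placement.

\end{document}
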